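# The Asymptotically Exact Distortion of Random Projection Filters

Claude

*Autonomous unpublished manuscript*

## Abstract

Random projection filters replace some filters of a convolutional layer by Gaussian ones. Dong and Xu gave a sufficient condition for such a layer to preserve the inner product of one pair of Gaussian inputs, under a statistical model of the trained filters. We determine the largest relative error over all pairs of inputs, for a linear layer with cyclic padding and unit stride. The trained filters are arbitrary, provided they are fixed before the random ones are drawn. For $d$ input channels and $r\times r$ kernels, we give a deterministic formula that equals this error up to a factor $1+o(1)$, in probability, as $d+\log r\to\infty$. The convergence is uniform in the image size, the numbers of random and trained filters, and the trained weights. We deduce the optimal constant for a fully random layer, a limit on the number of random filters that any layer can tolerate, and the worst-case effect of the weight norm.

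## 1. Introduction

Randomizing part of a network is a common defense against adversarial examples. It is useful only if the randomized layer retains the information in its input. Dong and Xu [5] proposed Random Projection Filters (RPF), in which $N_r$ of the $N$ filters of a layer are Gaussian and are redrawn at each forward pass. Their main theorem is a Johnson–Lindenstrauss estimate for this mixed layer. It asks for $N_r$ to exceed a bound that depends on the norm of the trained filters.

That theorem leaves three questions open. It treats one pair of inputs, whereas an attacker may search over all inputs. It prescribes the mean and variance of the trained weights, which training need not respect. It is also only sufficient, so it cannot tell when a layer fails to preserve geometry.

In this paper, we answer these questions for linear layers with cyclic padding and unit stride. To any fixed bank of trained filters we attach an explicit number $\epsilon_*$. As $d+\log r\to\infty$, with probability tending to one, the layer preserves every inner product to relative accuracy slightly above $\epsilon_*$ and fails to do so slightly below it. The formula contains the bias of the trained filters, the noise of the random filters, and the chance of a large fluctuation at one of many frequencies. These effects do not simply add. We capture their interaction by matching tail bounds, valid in every dimension, for both extreme eigenvalues of a deterministic matrix plus a complex Wishart matrix.

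## 2. Related Work

### 2.1. Random Convolutions

Nachum *et al.* [16] proved that a fully random layer preserves the inner product of a fixed pair. Dong and Xu [5] extended this to mixed layers. Sedghi *et al.* [19] expressed the singular values of a cyclic layer through its Fourier blocks. Haider *et al.* [10] estimated the frame bounds of random layers with one input channel.

Recently, Daniely and Mehalel [4] placed all singular values of a fully random layer between two absolute constants. They require channel counts that differ by a large factor and exceed a multiple of the logarithm of the image size. The role of $\log r$ in maxima of random trigonometric polynomials goes back to Salem and Zygmund [18].

### 2.2. Extreme Eigenvalues

Bandeira *et al.* [2] compare the spectrum of $B+X^*X$, for a general Gaussian matrix $X$, with a model from free probability. This locates the typical edges of a single Fourier block. When $\log r$ is comparable to $d$ or larger, some blocks leave their typical edges, and large deviations matter at leading order.

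Guionnet and Maïda [9] proved a large deviation principle for the top eigenvalue of a sum of two matrices by means of spherical integrals; see also [11, 15]. These results concern growing matrices with a limiting spectrum and restricted outliers. Our rate function is a finite-dimensional counterpart of theirs.

### 2.3. Proof Techniques

The top eigenvalue of a complex Wishart matrix is a last passage time [1], for which Emrah *et al.* [6] obtained finite tail bounds from a two-parameter identity of Rains. Our upper bound for the top edge is of the same type, and their argument motivated the ratio of spherical integrals with which we treat both edges. Our lower bound combines Kac–Rice counting, as in [8], with the barrier method of Marcus, Spielman and Srivastava [14]. To compare frequencies we use a matrix version of the smooth maximum interpolation in [3].

## 3. Methodology

### 3.1. Preliminaries

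**Mixed Layers** Inputs lie in $\mathbb R^{n\times n\times d}$ and filters in $\mathbb R^{r\times r\times d}$, with $1\le r\le n$. Convolution is cyclic with unit stride. Write $m=N_r\ge1$ and $N_t=N-m\ge0$. The entries of $F_1,\dots,F_m$ are i.i.d. $\mathcal N(0,1/r^2)$. The trained filters $F_{m+1},\dots,F_N$ are fixed. Trained filters that are random and independent of the first $m$ are covered by conditioning. The *distortion* of the layer is

$$\mathcal E=\sup_{x,y\ne0}\frac{\left|\frac1N\sum_{l=1}^N\langle F_l*x,F_l*y\rangle-\langle x,y\rangle\right|}{\|x\|\|y\|}.$$

**Fourier Blocks** Let $\Omega=\frac{2\pi}{n}\mathbb Z_n^2$. The row vectors $\sum_pF_l(p,\cdot)e^{ip\cdot\omega}$ form a matrix $X(\omega)\in\mathbb C^{m\times d}$ for the random filters and a matrix $T(\omega)\in\mathbb C^{N_t\times d}$ for the trained ones. Scalars will stand for multiples of the identity. By Parseval's identity, as in [19],

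$$N\mathcal E=\max_{\omega\in\Omega}\|B(\omega)+X(\omega)^*X(\omega)-m\|,\qquad B(\omega)=T(\omega)^*T(\omega)-N_t.\tag{1}$$

We set

$$b=\max_{\omega\in\Omega}\|B(\omega)\|,\qquad D=d+1+2\log r,\qquad \sigma=\sqrt{m+D}.$$

The letters $c,C$ denote positive absolute constants.

### 3.2. The Distortion of a Mixed Layer

Let $A$ be Hermitian with eigenvalues $a_1\ge\dots\ge a_d$. For $\theta>0$, let $K_A(\theta)$ be the unique $z>a_1$ with $\sum_j(z-a_j)^{-1}=\theta$. For a sign $s=\pm1$, define

$$U(\theta)=K_A(\theta)+\frac{m\theta}{1-s\theta},\qquad I_s(t;A)=\int_{\theta>0,\ s\theta<1}\big(t-U(\theta)\big)_+\,d\theta\ \in[0,\infty].\tag{2}$$

The sign $+1$ corresponds to stretching an input, and $-1$ to shrinking it.

Divide $[0,2\pi)^2$ into $r^2$ half-open square cells $Q$ of side $2\pi/r$. Each cell meets $\Omega$. Define

$$\Psi(t)=\sum_{s=\pm1}\sum_Q\max_{\omega\in Q\cap\Omega}e^{-I_s(t;\,sB(\omega))},\qquad t_*=\inf\left\{t:\Psi(t)\le\tfrac1{16}\right\},\qquad \epsilon_*=\frac{t_*}{N}.\tag{3}$$

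**Theorem 1.** *Consider the layer of Section 3.1 with arbitrary fixed trained filters. Let $\delta\in(0,1)$ and $\nu=\log(e/\delta)$. With probability at least $1-\delta$,*

$$|\mathcal E-\epsilon_*|\le C\epsilon_*\sqrt{\frac{\log D}{D}}+C\,\frac{\sigma\sqrt\nu+\nu}{N}.\tag{4}$$

*Moreover,*

$$\max\{b,\ c\sigma\sqrt D\}\le t_*\le b+C\sigma\sqrt D.\tag{5}$$

*In particular, $\mathcal E/\epsilon_*\to1$ in probability along every sequence of layers with $d+\log r\to\infty$.*

By Eq. 5, the right side of Eq. 4 is $o(\epsilon_*)$ whenever $D\to\infty$ and $\log(1/\delta)=o(D)$. In that regime, $\epsilon\ge\epsilon_*$ is necessary and sufficient for relative accuracy $\epsilon$, up to a factor $1+o(1)$. No further relation among $n,N,N_r,d,r$ is required. For bounded $D$, the theorem still gives

$$\mathcal E\le \frac CN\left(b+\sqrt{N_r(D+\nu)}+D+\nu\right),$$

but we claim no sharp constant there.

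### 3.3. Tail Bounds for One Frequency

The main step is to identify $I_s$ as a tail exponent. Let $S_m=\sum_{l\le m}\xi_l\xi_l^*$, where the $\xi_l$ are independent standard complex Gaussian vectors in $\mathbb C^d$.

**Theorem 2.** *Let $A$ be any $d\times d$ Hermitian matrix, $m\ge1$, $s=\pm1$, and $\lambda=\lambda_{\max}(A+s(S_m-m))$. For every real $t$,*

$$\mathbb P(\lambda\ge t)\le8e^{-I_s(t;A)}.\tag{6}$$

*If $D\ge d+1$ is any number with $\|A\|\le D\sqrt{m+D}$ and $I_s(t;A)\le3D$, then*

$$\mathbb P(\lambda\ge t-2)\ge cD^{-8}e^{-I_s(t;A)}.\tag{7}$$

The blocks $X(\omega)$ are dependent, and some of them are real. We show that replacing them by independent complex blocks on a suitable grid changes the expected maximum in Eq. 1 only at lower order. Theorem 2 then yields Theorem 1. All proofs are in the supplementary material below.

## 4. Analysis

### 4.1. State-of-the-art Comparison

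| Result | Inputs | Trained filters | Conclusion |
|---|---|---|---|
| Nachum *et al.* [16] | one pair | none | sufficient condition |
| Dong and Xu [5] | one Gaussian pair | prescribed mean and variance, bounded norm | sufficient condition |
| Daniely and Mehalel [4] | all | none | singular values up to constants |
| Bandeira *et al.* [2] | one Fourier block | arbitrary | typical spectral edges |
| Theorem 1 | all | arbitrary | distortion up to $1+o(1)$ as $D\to\infty$ |

The theorem of [5] bounds an absolute error in terms of a parameter $K\ge C_0^2n^2R^2/r^2$, where $R$ bounds the patch norms and $C_0$ is an absolute constant. As printed, both of its cases require a tolerance of at least $K$ once $\delta$ is small. Since $\|x\|\|y\|\le n^2R^2/r^2$, this is a relative error of constant order. Theorem 1 covers arbitrarily small relative errors.

The dependence on $D$ is the price of treating all inputs. For one pair fixed in advance, the Hanson–Wright inequality [20] already gives relative error $(b+C\sqrt{m\nu}+C\nu)/N$.

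### 4.2. Effect of the Design Parameters

Define $\tau_s(h;A)=\sup\{t:I_s(t;A)\le h\}$ for $h\ge0$, and put $\tau_\pm=\tau_\pm(2\log r;0)$. Explicitly, $\tau_s$ solves

$$\int_{sd+2\sqrt{md}}^{\tau_s}\frac{\sqrt{(x-sd)^2-4md}}{m+sx}\,dx=2\log r,\tag{8}$$

except that $\tau_-=m$ when $m\le d$. Let $\chi\ge2$ solve

$$\int_2^\chi\sqrt{x^2-4}\,dx=\frac{2\log r}{d}.$$

**Kernel Size** We first consider a fully random layer.

**Corollary 1.** *If $N_r=N$, then $\tau_+\le t_*\le\tau_++C\sigma$. If also $D\to\infty$ and $N/D\to\infty$, then $\mathcal E=(1+o(1))\chi\sqrt{d/N}$ in probability.*

Thus, as $D\to\infty$ and $\epsilon\to0$, the threshold number of filters is $\chi^2d/\epsilon^2$. This is asymptotic to $4d/\epsilon^2$ when $\log r\ll d$, and to $4(\log r)/\epsilon^2$ when $\log r\gg d$. The typical edge of one block underestimates the distortion by the factor $\chi/2$.

**Ratio of Random Filters** The condition in [5] bounds $N_r$ from below. Geometry preservation also bounds it from above.

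**Corollary 2.** *Every choice of trained filters has $t_*\ge(\tau_++\tau_-)/2$. If $N_t\ge\max\{d,(\tau_+-\tau_-)/2\}$, some choice attains this value within $C\sigma$.*

When $D\to\infty$ and $N_r/D\to\infty$, accuracy $\epsilon$ with probability bounded away from zero therefore requires $N_r\le(1+o(1))\epsilon^2N^2/(\chi^2d)$, however the other filters are trained.

**Weight Norm** Finally, we determine what a bound on the weight norm alone can guarantee.

**Corollary 3.** *Let $L=N_tr^2W^2$ and $\ell=\max\{L,d+\sqrt{md}\}$. The supremum of $t_*$ over trained filters with $\|F_l\|\le W$ is $\big(1+O(\sqrt{\log D/D})\big)t_W$, where*

$$t_W=\max\left\{N_t+\tau_-,\ \ \tau_+-N_t,\ \ \ell+\frac{md}{\ell-d}-N_t\right\}.$$

The first two terms arise from trained filters that vanish. The third arises from trained filters that all respond to the same frequency and channel. Since $t_W=N_t\max\{1,r^2W^2-1\}+O(\sigma\sqrt D)$, reducing $W$ improves the bias part of this guarantee only until $r^2W^2=2$.

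## 5. Conclusion

We have determined the distortion of a cyclic linear layer with random projection filters, for arbitrary fixed trained filters, to leading order as $d+\log r\to\infty$. The result concerns geometry preservation and does not certify the robustness of a classifier. We have not obtained sharp constants for failure probabilities exponentially small in $D$, or for layers followed by a nonlinearity.

## References

[1] J. Baik, G. Ben Arous, and S. Péché. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.*, 2005.

[2] A. S. Bandeira, G. Cipolloni, D. Schröder, and R. van Handel. Matrix concentration inequalities and free probability II. arXiv:2406.11453, 2024.

[3] S. Chatterjee. An error bound in the Sudakov–Fernique inequality. arXiv:math/0510424, 2005.

[4] A. Daniely and I. Mehalel. Most convolutional networks suffer from small adversarial perturbations. arXiv:2602.03415, 2026.

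[5] M. Dong and C. Xu. Adversarial robustness via random projection filters. In *CVPR*, 2023.

[6] E. Emrah, C. Janjigian, and T. Seppäläinen. Right-tail moderate deviations in the exponential last-passage percolation. arXiv:2004.04285, 2020.

[7] P. J. Forrester and E. M. Rains. Interpretations of some parameter dependent generalizations of classical matrix ensembles. *Probab. Theory Relat. Fields*, 2005.

[8] Y. V. Fyodorov. Complexity of random energy landscapes, glass transition, and absolute value of the spectral determinant of random matrices. *Phys. Rev. Lett.*, 2004.

[9] A. Guionnet and M. Maïda. Large deviations for the largest eigenvalue of the sum of two random matrices. arXiv:1810.02538, 2018.

[10] D. Haider, V. Lostanlen, M. Ehler, and P. Balazs. Instabilities in convnets for raw audio. arXiv:2309.05855, 2023.

[11] J. Husson and B. McKenna. Large deviations for the largest eigenvalue of generalized sample covariance matrices. arXiv:2302.02847, 2023.

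[12] S. Karlin and Y. Rinott. Classes of orderings of measures and related correlation inequalities I. *J. Multivariate Anal.*, 1980.

[13] L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms*, 2007.

[14] A. W. Marcus, D. A. Spielman, and N. Srivastava. Interlacing families II, *Ann. of Math.*, 2015; Interlacing families III, *Israel J. Math.*, 2022.

[15] P. Mergny and M. Potters. Right large deviation principle for the top eigenvalue of the sum or product of invariant random matrices. arXiv:2201.11836, 2022.

[16] I. Nachum, J. Hązła, M. Gastpar, and A. Khina. A Johnson–Lindenstrauss framework for randomly initialized CNNs. In *ICLR*, 2022.

[17] G. Pisier. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Springer, 1986.

[18] R. Salem and A. Zygmund. Some properties of trigonometric series whose terms have random signs. *Acta Math.*, 1954.

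[19] H. Sedghi, V. Gupta, and P. M. Long. The singular values of convolutional layers. In *ICLR*, 2019.

[20] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

# Supplementary Material

## A. Standard Tools

- **(T1)** A log-concave density on $\mathbb R$ with standard deviation $\varsigma$ is at most $1/\varsigma$ everywhere and at least $1/(8\varsigma)$ at its mean [13, Lemma 5.5]. Convolution preserves log-concavity.
- **(T2)** Suppose a smooth positive density $f$ on a product of open intervals satisfies $\partial_i\partial_j\log f\ge0$ for $i\ne j$. Then nonnegative coordinatewise increasing functions are positively correlated [12].
- **(T3)** For a standard Gaussian vector and an integrable locally Lipschitz function $f$, we have $\|f-\mathbb Ef\|_{L^p}\le C\sqrt p\,\|\nabla f\|_{L^p}$ for $p\ge1$ [17].
- **(T4)** A scalar or matrix trigonometric polynomial of degree at most $r$ in each variable satisfies Bernstein's inequality $\|\partial_if\|\le r\|f\|$, in $L^\infty$ and in $L^1$.

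In Sections B–D, $D$ is any number at least $d+1$, and $\sigma=\sqrt{m+D}$. We write $g(z)=\sum_j(z-a_j)^{-1}$. The uniform probability measure on the unit sphere of $\mathbb C^d$ is denoted by $\mu$.

## B. The Rate Function

**Lemma 1.** *Let $h,x\ge0$.*

*(a) The function $u(z)=U(g(z))=z+mg(z)/(1-sg(z))$ is strictly convex on the half-line $\{z>a_1:sg(z)<1\}$. It tends to $\infty$ on the right. On the left it tends to $\infty$ if $s=1$, and to $a_1+m$ if $s=-1$.*

*(b) We have $\tau_s(0;A)=\inf U\ge a_1$ and $\operatorname{tr}A/d\le\tau_s(h;A)-\tau_s(h;0)\le a_1$.*

*(c) We have $\tau_s(h+x;A)\le\tau_s(h;A)+8\sigma\sqrt x+4x$.*

*(d) We have $\tau_-(h;0)\le\tau_+(h;0)$, $\ \tau_+(0;0)=d+2\sqrt{md}$, and $\tau_+(h;0)\ge\max\{h,\sqrt{2mh}\}$.*

*Consequently, $\tau_s(3D;A)\le a_1+C\sigma\sqrt D$.*

*Proof.* (a) Take $A$ diagonal. By the Sherman–Morrison formula,
$$\frac g{1-sg}=\mathbf 1^\top(z-A-s\mathbf 1\mathbf 1^\top)^{-1}\mathbf 1.$$
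The inverted matrix is positive definite on the half-line, which gives strict convexity. The limits are immediate.

(b) We have $K_A>a_1$ and $\operatorname{tr}A/d+d/\theta\le K_A(\theta)\le a_1+d/\theta$. The lower bound is Jensen's inequality.

(c) Cauchy–Schwarz gives $-d/\theta^2\le K_A'<0$. Fix $\theta$ and $0<\beta\le1/4$. If $\theta\le1/2$, then $U'\le16m$ on $[\theta,\theta+\beta]$. Otherwise $U'\ge-16d$ on $[\theta-\beta,\theta]$. In both cases $U\le U(\theta)+16\sigma^2\beta$ on an interval of length $\beta$. Hence
$$I_s(t;A)\ge\beta(t-\inf U-16\sigma^2\beta).$$
The choice $\beta=\frac14\min\{1,\sqrt x/\sigma\}$ proves the claim for $h=0$. Since $I_s$ is convex in $t$, the function $\tau_s$ is concave in $h$, and the general case follows.

(d) The first claim follows by comparing the integrands in Eq. 2. The second follows by minimizing $d/\theta+m\theta/(1-\theta)$. For the third, use $I_+(t;0)\le\int_0^1(t-m\theta)_+d\theta\le\min\{t,t^2/(2m)\}$ for $t\ge0$. ∎

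## C. Proof of Eq. 6

For a Hermitian matrix $H$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$, put
$$Z_\theta(H)=\frac{\theta^{d-1}}{(d-1)!}\int e^{\theta v^*Hv}\,\mu(dv).$$
The vector $(|v_j|^2)_j$ is uniform on the simplex. Therefore $\theta\mapsto Z_\theta(H)$ is the convolution of the $d$ functions $e^{\lambda_jx}1_{x\ge0}$. Fix $0<\theta_1<\theta_2$ with $s\theta_2<1$, and set $\mathcal R=Z_{\theta_2}/Z_{\theta_1}$.

**Monotonicity.** We claim that $\mathcal R$ increases in each eigenvalue and that
$$\mathcal R(H)\ge e^{(\theta_2-\theta_1)\lambda_1}.\tag{9}$$
Both claims are clear for $d=1$. Otherwise write $Z_\theta=\int_0^\theta e^{\lambda_ix}G(\theta-x)\,dx$, where $G$ is the log-concave convolution of the other factors. Then $\partial_{\lambda_i}\log Z_\theta$ is the mean of the density proportional to this integrand. Log-concavity of $G$ gives these densities a monotone likelihood ratio, so the mean increases with $\theta$. This proves the first claim. For $i=1$, the function $e^{-\lambda_1\theta}Z_\theta=\int_0^\theta e^{-\lambda_1x}G(x)\,dx$ increases with $\theta$, which proves Eq. 9.

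**One rank-one step.** Suppose $H$ has simple spectrum, and let $\xi$ be standard complex Gaussian. The eigenvalues $\lambda'_i$ of $H+s\xi\xi^*$ have density proportional to
$$\prod_{i<j}(\lambda_i'-\lambda_j')\,e^{-s\sum_i\lambda_i'}$$
on the product of intervals given by interlacing; see [7]. Indeed, in an eigenbasis of $H$, the independent exponential variables $|\xi_j|^2$ equal $-s\prod_i(\lambda_j-\lambda_i')/\prod_{i\ne j}(\lambda_j-\lambda_i)$. Their sum is $s\sum_i(\lambda'_i-\lambda_i)$, and the Jacobian is a Cauchy determinant.

This density satisfies (T2), and $Z_{\theta_1}$ and $\mathcal R$ are increasing. Also $\mathbb EZ_\theta(H+s\xi\xi^*)=Z_\theta(H)/(1-s\theta)$. Hence
$$\mathbb E\mathcal R(H+s\xi\xi^*)\le\frac{\mathbb EZ_{\theta_2}(H+s\xi\xi^*)}{\mathbb EZ_{\theta_1}(H+s\xi\xi^*)}=\frac{1-s\theta_1}{1-s\theta_2}\,\mathcal R(H).$$
Fatou's lemma extends this to every $H$. Iterating $m$ times and using Eq. 9 gives
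$$\mathbb Ee^{(\theta_2-\theta_1)\lambda}\le\mathcal R(A)\exp\int_{\theta_1}^{\theta_2}\frac{m\theta}{1-s\theta}\,d\theta.$$

**The initial value.** Let $z=K_A(\theta)$, and let $f_\theta$ be the density of a sum of independent exponential variables with rates $z-a_j$. The convolution formula gives
$$Z_\theta(A)=e^{\theta z-\log\det(z-A)}f_\theta(\theta).$$
The exponent has derivative $K_A(\theta)$ in $\theta$. The density $f_\theta$ has mean $\theta$, and its variance $\sum_j(z-a_j)^{-2}$ increases with $\theta$. By (T1), $\mathcal R(A)\le8\exp\int_{\theta_1}^{\theta_2}K_A$.

Markov's inequality now yields
$$\mathbb P(\lambda\ge t)\le8\exp\left(-\int_{\theta_1}^{\theta_2}(t-U)\right).$$
By Lemma 1(a), $\{U<t\}$ is an interval. If it is empty, Eq. 6 is trivial. Otherwise we let $[\theta_1,\theta_2]$ exhaust it. ∎

## D. Proof of Eq. 7

We need the barrier step of [14] for both signs, and include a proof.

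**Lemma 2.** *Let $p$ be a nonconstant real-rooted polynomial, and let $z$ exceed its roots. Suppose $(p'/p)(z)\le\theta$ and $s\theta<1$. Then $\tilde p=p-sp'$ is real-rooted, the point $x=z+s/(1-s\theta)$ exceeds its roots, and $(\tilde p'/\tilde p)(x)\le\theta$.*

*Proof.* Real-rootedness follows from Rolle's theorem for $e^{-sx}p(x)$. Logarithmic derivatives decrease above the roots, so we may assume $(p'/p)(z)=\theta$. Then $z$ exceeds the roots of $p$ by at least $1/\theta$, so $x$ exceeds them too.

Above these roots, $\phi=p/p'$ is concave and increasing. Put $\phi_0=\phi(z)=1/\theta$. We have $\phi>s$ on $[x,\infty)$, so $\tilde p=p(1-s/\phi)$ has no root there. Concavity gives $\phi_0\le\phi(x)+\phi'(x)(z-x)$. Thus, at $x$,
$$s\phi'\le\frac{(\phi-\phi_0)(\phi_0-s)}{\phi_0}\le\frac{(\phi-\phi_0)(\phi-s)}{\phi_0}.$$
It follows that $\dfrac{\tilde p'}{\tilde p}=\dfrac1\phi+\dfrac{s\phi'}{\phi(\phi-s)}\le\dfrac1{\phi_0}$. ∎

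Set $m'=m$ if $s=1$, and $m'=m+1$ if $s=-1$. Let $\tilde H=A+s(S_{m'}-m)$. In both cases $\lambda_{\max}(\tilde H)\le\lambda$.

**Lemma 3.** *Consider the values $t$ for which $u(z)=t$ has two solutions $z_1>z_2$, and put $\theta_i=g(z_i)$. On this set, the expected eigenvalue counting measure of $\tilde H$ dominates the measure*
$$\frac{c\sqrt m}{(1+\theta_2)^3(t-a_d)^2}\,e^{-I_s(t;A)}\,dt.$$

*Proof.* Define
$$\zeta(z)=\frac m{1-sg(z)},\qquad \Lambda(z)=\log\det(z-A)+\zeta-m-m\log\frac\zeta m,$$
and let $\zeta_i=\zeta(z_i)$. Then $u=z+s(\zeta-m)$ and $\Lambda'=gu'$. Integration by parts in Eq. 2 gives
$$I_s(t;A)=\int_{z_1}^{z_2}gu'\,dz=\Lambda(z_2)-\Lambda(z_1).\tag{10}$$

*Step 1: counting eigenvalues.* If a random Hermitian matrix $H$ has a density, its mean eigenvalue density at $t$ is
$$\frac{\pi^{d-1}}{(d-1)!}\int p_v(tv)\,\mathbb E\big[\det(t-H_\perp)^2\,\big|\,Hv=tv\big]\,\mu(dv).\tag{11}$$
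Here $H_\perp$ is the compression to $v^\perp$, and $p_v$ is the density of $Hv$ on $\mathbb Rv\oplus v^\perp$. This is the change of variables $H=tvv^*+H_\perp$. Its Jacobian is $\det(t-H_\perp)^2$, and the prefactor is the volume of complex projective space.

Put $V=m+s(t-A)$, $y=v^*Vv$ and $w=Vv-yv$. The condition $\tilde Hv=tv$ means $S_{m'}v=Vv$. Write $S_{m'}$ as a Gram matrix in a basis starting with $v$, and condition on the first column. For $y>0$, this shows that
$$p_v(tv)=\frac{y^{m'-1}e^{-y}}{(m'-1)!}\cdot\frac{e^{-\|w\|^2/y}}{(\pi y)^{d-1}}.$$
It also shows that the conditional law of $\tilde H_\perp$ is that of $A'+s(S_{m'-1}-m)$ in dimension $d-1$, where $A'=A_\perp+sww^*/y$.

The matrix $\tilde H$ need not have a density, but Eq. 11 restricted to $y>0$ remains a lower bound. To see this, add an independent GUE matrix of vanishing variance. The preceding expressions are continuous where $y>0$, so Fatou's lemma applies. The number of eigenvalues in a closed interval is bounded and upper semicontinuous, so the inequality passes to the limit.

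Let $q_v(x)=\mathbb E\det\big(x-A'-s(S_{m'-1}-m)\big)$. By Jensen's inequality, the mean eigenvalue density is at least
$$\frac1{(m'-1)!(d-1)!}\int_{y>0}y^{m'-d}e^{-\|Vv\|^2/y}\,q_v(t)^2\,\mu(dv).\tag{12}$$

*Step 2: the determinant.* We claim that, whenever $y>0$,
$$(t-a_d)\,q_v(t)\ge e^{\Lambda(z_1)}.\tag{13}$$

First, the eigenvalues of $A'$ satisfy $a'_j\le a_j$ for $j<d$. For $s=-1$ this follows from $A'\preceq A_\perp$. For $s=1$, the matrix $V$ is positive definite, and $m+t-A'=V_\perp-ww^*/y$ is its Schur complement. The inverse of this complement is $(V^{-1})_\perp$, so interlacing gives the same conclusion.

Let $p$ be the characteristic polynomial of $A'$. Averaging over one rank-one update applies $1-s\partial$ to a characteristic polynomial. Therefore
$$q_v(x)=\big[(1-s\partial)^{m'-1}p\big](x+sm).$$
Suppose $d\ge2$ and $z\ge z_1$. Put $\theta'=g(z)-1/(z-a_d)$, so that $(p'/p)(z)\le\theta'$. Apply Lemma 2 a total of $m'-1$ times. Since $s(m'-1)\le sm$,
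$$z+\frac{s(m'-1)}{1-s\theta'}-sm\le z+\frac{m\theta'}{1-s\theta'}\le u(z).$$
Hence $u(z)$ exceeds the roots of $q_v$, and $(q_v'/q_v)(u(z))\le\theta'$.

Since $u(z)\ge z$, the monic polynomial $\hat q(x)=(x-a_d)q_v(x)$ satisfies $(\hat q'/\hat q)(u(z))\le g(z)$. This also holds for $d=1$, where $q_v=1$. Now $u'\ge0$ on $[z_1,\infty)$, so $\log\hat q(u(z))-\Lambda(z)$ is nonincreasing there. It tends to zero at infinity, which proves Eq. 13.

*Step 3: the sphere integral.* We have $V-\zeta_i=s(z_i-A)$. Put
$$P=(V-\zeta_1)(V-\zeta_2)=(z_1-A)(z_2-A)\succ0.$$
Then
$$\frac{\|Vv\|^2}y=\frac{v^*Pv}y+\zeta_1+\zeta_2-\frac{\zeta_1\zeta_2}y,\qquad y^{m'}e^{\zeta_1\zeta_2/y}\ge\left(\frac{e\zeta_1\zeta_2}{m'}\right)^{m'}.\tag{14}$$

Let $\xi$ be centered complex Gaussian with covariance $P^{-1}$, and let $f$ be the density of $\xi^*V\xi$. Polar coordinates give
$$\frac1{(d-1)!}\int_{y>0}y^{-d}e^{-v^*Pv/y}\,\mu(dv)=\frac{f(1)}{\det P}.\tag{15}$$
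The variable $\xi^*V\xi$ is a linear combination of independent unit exponentials. Its coefficients $\alpha_j$ are the eigenvalues of $VP^{-1}$. Partial fractions and $s\theta_i\zeta_i=\zeta_i-m$ show that its mean is
$$\sum_j\alpha_j=\frac{s\theta_1\zeta_1-s\theta_2\zeta_2}{\zeta_1-\zeta_2}=1.$$
Moreover, $V\succeq-(z_2-A)$ gives $\alpha_j\ge-1/(z_1-a_j)$. The standard deviation is therefore at most $\sum_j|\alpha_j|\le1+2\theta_1$. By (T1), $f(1)\ge c/(1+\theta_2)$.

Stirling's formula and the definition of $\Lambda$ give
$$\frac{(e\zeta_1\zeta_2/m)^me^{-\zeta_1-\zeta_2}}{(m-1)!\det P}=\frac{m^me^{-m}}{(m-1)!}\,e^{-\Lambda(z_1)-\Lambda(z_2)}\ge c\sqrt m\,e^{-\Lambda(z_1)-\Lambda(z_2)}.$$
When $s=-1$, replacing $m$ by $m+1$ on the left, with the $\zeta_i$ fixed, multiplies it by at least $\zeta_1\zeta_2/(2m^2)\ge\frac12(1+\theta_2)^{-2}$. Substituting these estimates and Eqs. 13–15 into Eq. 12, and using Eq. 10, proves the lemma. ∎

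**Completion of the proof.** Write $I=I_s(\cdot;A)$ and $t_0=\inf U$. Since $I=0$ up to $t_0$, we may assume $t\ge t_0$. If $s=-1$, finiteness of $I(t)$ forces $t\le a_1+m$.

*Case 1: $s=1$, or $s=-1$ and $t_0\le a_1+m-1$.* For $s=-1$, replace $t$ by $\min\{t,a_1+m-1\}$. This lowers $t$ by at most one and does not increase $I(t)$.

Let $\eta=c_0\sigma D^{-3/2}$ with $c_0\le1$, and take $t'\in(t,t+\eta]$. Lemma 1 gives $t'-a_1\le C_1\sigma\sqrt D$. Choose $C_2$ so that this bound is at most $m/2$ when $m\ge C_2D$. Then choose $c_0$ so that $\eta\le1/2$ when $m<C_2D$. For $s=-1$, these choices ensure $t'\le a_1+m-1/2$. By Lemma 1(a), the equation $u=t'$ has two solutions for either sign.

The corresponding $\theta_2$ satisfies $m\theta_2/(1-s\theta_2)\le t'-a_1$. If $m\ge C_2D$, this gives $\theta_2\le C\sqrt D/\sigma$. If $m<C_2D$, we have $\theta_2<1$ for $s=1$ and $\theta_2\le2m$ for $s=-1$. In every case,
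$$\theta_2\le CD^{3/2}/\sigma\le CD.$$
It follows that $I(t')\le I(t)+\eta\theta_2\le I(t)+C$. Also $t'-a_d\le C\sigma D$ and $\sqrt m\ge\sigma/\sqrt{2D}$. There are only $d$ eigenvalues, so Lemma 3 gives
$$\mathbb P(\lambda\ge t)\ge\frac\eta d\cdot\frac{c\,\sigma D^{-1/2}}{D^3(\sigma D)^2}\,e^{-I(t)}\ge cD^{-8}e^{-I(t)}.$$

*Case 2: $s=-1$ and $t_0>a_1+m-1$.* Put $e_k=\inf_{\theta>0}[K_A(\theta)-k/(1+\theta)]$, so that $t_0=m+e_m$. This sequence decreases to $-\infty$ in steps of size at most one. The first $k>m$ with $e_k\le a_1-1$ therefore has $e_k\ge a_1-2$.

Apply Case 1 with $k$ in place of $m$, at the point $k+e_k$. The rate there is zero and no lowering is needed. We obtain $\mathbb P(\lambda_{\max}(A-S_k)\ge a_1-2)\ge cD^{-8}$. Since $S_m\preceq S_k$, this event implies $\lambda\ge a_1+m-2\ge t-2$. ∎

## E. Proof of Theorem 1

We return to $D=d+1+2\log r$ and put $h_0=2\log r$.

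**Step 1: the size of $t_*$.** If one rate in Eq. 3 vanishes, then $\Psi\ge1$. Lemma 1(b) therefore gives $t_*\ge b$.

If $t<\tau_+-b$, every cell contributes at least $r^{-2}$ to $\Psi(t)$. Thus $t_*\ge\tau_+-b$. Adding the two bounds and using Lemma 1(d) gives $2t_*\ge\tau_+\ge c\sigma\sqrt D$.

Finally, $\Psi(t)\le1/16$ for $t>b+\tau_+(h_0+\log32;0)$. Since $h_0+\log32\le3D$, Lemma 1 gives the upper bound in Eq. 5.

**Step 2: a grid.** Let $k=\lceil30D\rceil$. If $n\le kr$, take $\Gamma=\Omega$. Otherwise divide each cell into $k^2$ equal half-open squares, and form $\Gamma$ by choosing one point of $\Omega$ in each. In both cases every cell contains at most $k^2$ points of $\Gamma$, and $\log|\Gamma|\le CD$.

For $J\subset\Gamma$, let $M_J$ be the maximum in Eq. 1 restricted to $J$. By (T4), a polynomial of the relevant degree varies on a small square by at most $4\pi/k$ times its supremum norm. Hence
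$$M_\Gamma\le N\mathcal E\le(1+1/D)M_\Gamma.\tag{16}$$
Likewise, every $\omega\in\Omega$ has a point $\omega'\in\Gamma$ in the same cell with $\|B(\omega)-B(\omega')\|\le b/D$.

Let $X'_\omega$, $\omega\in\Gamma$, be independent standard complex Gaussian $m\times d$ matrices. Define $M_J'$ like $M_J$, with $X'_\omega$ in place of $X(\omega)$.

**Step 3: concentration.** In either family, each block $Y_\omega$ is a linear function of an underlying real standard Gaussian vector $\xi$. It satisfies $\|Y_\omega\|_F\le\|\xi\|$ and $\mathbb E\|Y_\omega\|\le2(\sqrt m+\sqrt d)$. Gaussian concentration and a union bound give
$$\left\|\max_{\omega\in\Gamma}\|Y_\omega\|\right\|_{L^p}\le C(\sigma+\sqrt p).$$
The gradient of $M_J$ or $M'_J$ in $\xi$ has norm at most $2\max_\omega\|Y_\omega\|$. By (T3), for $M\in\{M_J,M_J'\}$ and $x\ge1$,
$$\mathbb P\big(|M-\mathbb EM|>C(\sigma\sqrt x+x)\big)\le e^{-x}.\tag{17}$$
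Consequently, for any partition of $\Gamma$ into at most $CD^4$ sets $J$,
$$0\le\mathbb EM_\Gamma-\max_J\mathbb EM_J\le C\sigma\sqrt{\log D},\tag{18}$$
and the same holds for $M'$.

**Step 4: removing the dependence.** We show that
$$|\mathbb EM_\Gamma-\mathbb EM_\Gamma'|\le C\sigma\sqrt{\log D}.\tag{19}$$

Let $\kappa(\omega)=r^{-2}\sum_pe^{ip\cdot\omega}$. The processes $X_{ij}(\cdot)$ are independent, with
$$\mathbb EX_{ij}(\omega)\overline{X_{ij}(\omega')}=\kappa(\omega-\omega'),\qquad \mathbb EX_{ij}(\omega)X_{ij}(\omega')=\kappa(\omega+\omega').$$
Suppose that on $J$ these numbers differ from those of $X'$ by at most $\eta$. We claim that
$$|\mathbb EM_J-\mathbb EM_J'|\le C\sigma\sqrt{\eta\log(2d|J|)}.\tag{20}$$

For $\beta>0$, put
$$\Phi(Y)=\frac1\beta\log\sum_{\omega\in J}\sum_{s=\pm1}\operatorname{tr}e^{\beta s(B(\omega)+Y_\omega^*Y_\omega-m)}.$$
This exceeds the corresponding maximum by between $0$ and $\beta^{-1}\log(2d|J|)$. Let $\varrho=\varrho_{\omega,s}$ be the matrix exponentials, normalized to have total trace one. For a direction $V=(V_\omega)$, write $\dot H=Y_\omega^*V_\omega+V_\omega^*Y_\omega$. The second derivative of $\Phi$ in direction $V$ is
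$$2\sum_{\omega,s}s\operatorname{tr}(\varrho V_\omega^*V_\omega)+\beta\sum_{\omega,s}\int_0^1\operatorname{tr}(\varrho^a\dot H\varrho^{1-a}\dot H)\,da-\beta\Big(\sum_{\omega,s}s\operatorname{tr}\varrho\dot H\Big)^2.$$
Fix $Y$, and compare the expectations of these three terms when $V$ has the law of $X$ and the law of $X'$.

- The first terms agree, since $\mathbb EV_\omega^*V_\omega=m$.
- In the second, only products containing $V_\omega$ twice or $V_\omega^*$ twice differ. The difference is $\kappa(2\omega)\operatorname{tr}\big(\varrho^aY_\omega^*\overline{Y_\omega}(\varrho^\top)^{1-a}\big)$ plus its conjugate. Hölder's inequality bounds each by $\eta\|Y_\omega\|^2\operatorname{tr}\varrho$.
- The sum in the third is $2\operatorname{Re}\sum_\omega\operatorname{tr}(P_\omega V_\omega)$, where $P_\omega=\sum_ss\varrho_{\omega,s}Y_\omega^*$. Since $\sum_\omega\|P_\omega\|_F\le\max_\omega\|Y_\omega\|$, its variances differ by at most $4\eta\max_\omega\|Y_\omega\|^2$.

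Gaussian integration by parts along $\sqrt\alpha X+\sqrt{1-\alpha}X'$, $0\le\alpha\le1$, now gives $|\mathbb E\Phi(X)-\mathbb E\Phi(X')|\le C\beta\eta\sigma^2$. Optimizing $\beta$ proves Eq. 20.

By the geometric sum formula, $|\kappa(\omega)|>1/D$ forces both coordinates of $\omega$ to lie within $\pi D/r$ of $2\pi\mathbb Z$. A square of this size contains at most $CD^4$ points of $\Gamma$. In particular, at most $CD^4$ points have $|\kappa(2\omega)|>1/D$. Make each of them a singleton class.

Join two of the remaining points if $|\kappa(\omega-\omega')|>1/D$ or $|\kappa(\omega+\omega')|>1/D$. This graph has degree at most $CD^4$, so it has a proper coloring with at most $CD^4$ colors. Apply Eq. 20 with $\eta=1$ to the singletons and with $\eta=1/D$ to the color classes. Together with Eq. 18, this proves Eq. 19.

**Step 5: the independent model.** Suppose $b\le\sigma D$. We show that
$$|\mathbb EM_\Gamma'-t_*|\le C\sigma\sqrt{\log D}.\tag{21}$$

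Partition $\Gamma$ into at most $k^2$ sets $J$, each with at most one point per cell. For $t>t_*$, Eq. 6 gives $\mathbb P(M'_J\ge t)\le8\Psi(t)\le1/2$. Eq. 17 with $x=1$ then gives $\mathbb EM'_J\le t+C\sigma$. Eq. 18 yields the upper bound.

For $t<t_*$, some sign $s$ contributes more than $1/32$ to $\Psi(t)$. Let $h_Q$ be the smallest rate in $Q$ for this sign, attained at $\omega_Q$. Discard the cells with $h_Q>\log(64r^2)$. The remaining cells satisfy $h_Q\le3D$ and $\sum_Qe^{-h_Q}\ge1/64$.

Apply Eq. 7 to $sB(\omega_Q)$, and move to a point of $\Gamma$ in the same cell at a cost of at most $b/D\le\sigma$. The blocks in different cells are independent, so
$$\mathbb P(M'_\Gamma\ge t-2-\sigma)\ge1-\exp\Big(-cD^{-8}\sum_Qe^{-h_Q}\Big)\ge cD^{-8}.$$
Eq. 17 with $x=C\log D$ now gives $\mathbb EM'_\Gamma\ge t-C\sigma\sqrt{\log D}$. This proves Eq. 21.

**Step 6: conclusion.** If $b\le\sigma D$, Eqs. 5, 19 and 21 give
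$$|\mathbb EM_\Gamma-t_*|\le Ct_*\sqrt{\log D/D}.\tag{22}$$
Applied to the fully random layer with $m$ filters, this also shows that $\mathbb E\max_\Gamma\|X^*X-m\|\le C\sigma\sqrt D$.

If $b>\sigma D$, the triangle inequality therefore gives $|\mathbb EM_\Gamma-b|\le b/D+C\sigma\sqrt D\le Cb/\sqrt D$. Eq. 5 gives $0\le t_*-b\le Cb/\sqrt D$. Hence Eq. 22 holds in this case too. Combining Eqs. 16, 17 and 22 proves Eq. 4. ∎

## F. Proofs of the Corollaries

**Eq. 8 and Corollary 1.** For $A=0$, the equation $U(\theta)=t$ reads
$$(m+st)\theta^2-(t+sd)\theta+d=0.$$
Above $\inf U=sd+2\sqrt{md}$, and for $t<m$ when $s=-1$, the derivative $\partial_tI_s(t;0)$ is the distance between the two roots. This is the integrand in Eq. 8. The exception is $s=-1$ with $m\le d$. There $U>m$ and $U(\infty)=m$, so $\tau_-=m$.

When $N_r=N$, we have $B=0$. Step 1 of Section E and Lemma 1(c) give $\tau_+\le t_*\le\tau_++C\sigma$.

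If $m/D\to\infty$, then $\tau_\pm=O(\sqrt{mD})=o(m)$. Substituting $x=sd+\sqrt{md}\,y$ in Eq. 8 gives
$$\int_2^{(\tau_s-sd)/\sqrt{md}}\sqrt{y^2-4}\,dy=(1+o(1))\frac{2\log r}d.$$
The inverse of this integral, as a function of its value, is positive, increasing and concave. Hence $\tau_\pm=(1+o(1))\chi\sqrt{md}$, and Theorem 1 completes the proof. ∎

**Corollary 2.** By Lemma 1(b), at every frequency,
$$\tau_+(h_0;B(\omega))+\tau_-(h_0;-B(\omega))\ge\tau_++\tau_-.$$
For $t<(\tau_++\tau_-)/2$, each cell thus contributes at least $r^{-2}$ through one of the signs. Hence $\Psi(t)\ge1$.

For attainment, put $\alpha=(\tau_+-\tau_-)/2$. For each input channel, take one trained filter whose only nonzero entry is $\sqrt{N_t-\alpha}$, in that channel. Let the other trained filters vanish. Then $B=-\alpha$, and Lemma 1(b,c) gives $t_*\le(\tau_++\tau_-)/2+C\sigma$. ∎

**Corollary 3.** Put $\varphi=\ell+md/(\ell-d)$. Averaging pairs of terms in $t_W$ shows that $t_W\ge\tau_+/2\ge c\sigma\sqrt D$ and $t_W\ge L/2$.

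*Lower bound.* Vanishing trained filters give $B=-N_t$, so $t_*\ge\max\{N_t+\tau_-,\tau_+-N_t\}$.

Now let every trained filter equal $W/r$ on the first channel and zero on the others. Then $T(0)^*T(0)$ has eigenvalues $L,0,\dots,0$. Its function $g$ satisfies $g(z)\ge d/z$ for $z>L$. Hence
$$t_*\ge\tau_+(0;B(0))\ge\inf_{z>\max\{L,d\}}\left(z+\frac{md}{z-d}\right)-N_t=\varphi-N_t.$$

*Upper bound.* Let $f(\omega)=\operatorname{tr}T(\omega)^*T(\omega)$. Cauchy–Schwarz gives $f\le L$, and Parseval's identity shows that the mean of $f$ is at most $L/r^2$. With $a=2\pi/r$, the supremum of $f$ on a cell is at most the cell average of
$$f+a|\partial_1f|+a|\partial_2f|+a^2|\partial_1\partial_2f|.$$
By (T4), $\sum_Q\sup_Qf\le CL$. Call a cell *heavy* if $\sup_Qf>L/D$. There are at most $CD$ heavy cells.

At any frequency, the function $g$ of $T^*T$ satisfies $g(z)\le d/z+1/(z-L)$ for $z>L$. Take $z=\ell+4\sigma$. If $\ell<2d$, then $d(4\sigma)^2\ge\ell(\ell+4\sigma)$, which gives $g(z)\le d/\ell$. If $\ell\ge2d$, then $g(z)\le d/\ell+1/(4\sigma)\le3/4$. In either case $z+mg/(1-g)\le\varphi+8\sigma$. Thus
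$$\tau_+(0;B(\omega))\le\varphi-N_t+8\sigma.$$

Let $t=t_W+L/D+C\sigma\sqrt{\log D}$, with $C$ large. By Lemma 1(b,c), each of the following groups contributes at most $e^{-4}$ to $\Psi(t)$:

- the heavy cells with $s=1$, by the last display;
- the other cells with $s=1$, since there $B\preceq L/D-N_t$;
- all cells with $s=-1$, since $-B\preceq N_t$.

As $3e^{-4}<1/16$, we conclude that $t_*\le t\le\big(1+C\sqrt{\log D/D}\big)t_W$. ∎
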